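# Exact Memory Lifetimes and Retrieval Phase Transitions in Continuous Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a Dense Associative Memory on the $N$-sphere retains one of $M=e^{\alpha N}$ random patterns under Langevin dynamics at temperature $T$. For the Gaussian (LSE) kernel, we prove that an explicit line $\alpha_c(T)$ separates polynomial from exponential mixing times. Below this line we compute the exact exponent of the mixing time, which is also the exponent of the memory lifetime. It has three branches. The existing Kramers estimate gives only one of them, and it overestimates the lifetime exponentially on the other two. For the Epanechnikov (LSR) kernel of sharpness $b$, we prove that the retrieval boundary is the vertical line $\alpha_c=-\frac12\ln[1-(1-1/b)^2]$. We also compute the exact lifetime exponent of its retrieval state, which can be finite below the support threshold. The proofs use neither replicas nor a Gaussian approximation.

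## 1. Introduction

An associative memory should recover a stored pattern from a cue and then hold it against noise. The pairwise network of Hopfield (1982) does this for a number of patterns linear in the number $N$ of neurons. Dense Associative Memory (DAM) raises the capacity to a power of $N$ (Krotov & Hopfield, 2016) or to $e^{\alpha N}$ (Demircigil et al., 2017). For continuous states, exponential capacity is attained by the log-sum-exp (LSE) energy, whose update is softmax attention (Ramsauer et al., 2021), and by the compactly supported log-sum-ReLU (LSR) energy (Hoover et al., 2025).

At zero temperature, Lucibello & Mézard (2024) calculated the LSE capacity with the Random Energy Model, and named finite temperature and worst-case initial states as open directions. Balasubramanian & Shi (2026) proved zero-temperature capacity laws for Epanechnikov memories on manifolds, including spheres. At positive temperature, Ota & Taki (2026) described the phases of a softmax model with Gaussian patterns.

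Our starting point is the spherical phase diagram of Petrova, Polyachenko & State (2026a). They compare the free energy of one basin with a noise floor computed from Gaussian alignments. This gives critical lines ending at $\alpha=1/2$ for both kernels, and a range of loads in which LSR retrieval is perfect at every temperature. Their sequel (2026b) uses the exact alignment density for LSE. It predicts a spinodal line and a Kramers lifetime from a one-dimensional free energy profile, and leaves LSR open. Both papers rest on leading-order calculations and simulations.

A one-dimensional profile does not see the rare directions in which a basin touches its neighbors. We show that these directions can determine the lifetime. Our contributions are:

1. a proof that the predicted LSE spinodal is a sharp transition, with polynomial mixing from every initial state on and above it;
2. the exact LSE lifetime and mixing exponent below that line, which corrects the Kramers prediction;
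3. the LSR retrieval boundary at every temperature, and the exact lifetime exponent below it.

**Paper outline.** Section 2 defines the models. Section 3 introduces the dynamics, a two-pattern geometric entropy, and uniform estimates of the noise floor. Section 4 states the main theorems and compares them with earlier predictions, and Section 5 concludes. Appendices A–D contain the remaining proofs.

## 2. Dense Associative Memory networks

We rescale the state space to the unit sphere $\mathbb S\subset\mathbb R^N$, with uniform probability measure $\sigma$. The patterns $\xi^1,\dots,\xi^M$ are independent with law $\sigma$, where $M=\lceil e^{\alpha N}\rceil$ and $\alpha>0$. The alignments are $\phi^\mu(x)=x\cdot\xi^\mu$.

The LSE energy with inverse variance $\lambda>0$ is
$$H_{\rm LSE}(x)=-\frac1\lambda\ln\sum_{\mu}e^{-\lambda N(1-\phi^\mu(x))}.\tag{1}$$
The LSR energy with sharpness $b>1$ and support edge $c=1-1/b$ is
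$$H_{\rm LSR}(x)=-\frac Nb\ln\max\{\epsilon_N,p(x)\},\qquad p=\sum_\mu p_\mu,\quad p_\mu=b(\phi^\mu-c)_+ .\tag{2}$$
These are the scalings of Petrova et al. (2026a), who write $\beta_{\rm net}$ for $\lambda$. Their thermodynamic formulas drop the regularizer. We place it outside the sum and allow any positive sequence $\epsilon_N\to0$.

Let $\beta=1/T$. Up to a constant factor, the Boltzmann weight $w=e^V$ is
$$w_{\rm LSE}=\Big(\sum_\mu e^{\lambda N\phi^\mu}\Big)^{\beta/\lambda},\qquad w_{\rm LSR}=\max\{\epsilon_N,p\}^{\beta N/b}.\tag{3}$$
The Gibbs measure is $\pi=w\sigma/Z$, with $Z=\int w\,d\sigma$. A pattern on its own has weight $e^{Ng(\phi)}$, where
$$g_{\rm LSE}(\phi)=\beta\phi,\qquad g_{\rm LSR}(\phi)=\frac\beta b\ln[b(\phi-c)_+].$$

The parameters $\alpha,\lambda,b$ and $T>0$ stay fixed as $N\to\infty$. We write $A\lesssim B$ if $A\le N^CB$ for large $N$, with $C$ depending only on fixed parameters. We write $A\asymp B$ if this holds in both directions. Thus **these symbols hide polynomial factors**. The abbreviation w.h.p. means with probability tending to one.

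## 3. Statistical Mechanics of Retrieval

### 3.1. The Dynamical Framework

The heat bath acts through the Langevin diffusion $X_t$ on $\mathbb S$, with generator
$$L=\frac1N\big(\nabla^2+\nabla V\cdot\nabla\big).\tag{4}$$
Here $\nabla$ and $\nabla^2$ are the spherical gradient and Laplacian. The potential $V$ is Lipschitz for each $N$, so the process is well defined and reversible for $\pi$. Denote its semigroup by $P_t$, and set
$$t_{\rm mix}=\inf\Big\{t:\sup_x\|P_t(x,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\}.$$

The target pattern is $\xi^1$. A *cue of strength $\phi_0$* is an initial state with $\phi^1(X_0)\ge\phi_0$ such that $(X_0,\xi^1)$ is independent of the other patterns. One example is $X_0=\xi^1$. Limits of random quantities are taken in probability, over the patterns, the cue and the thermal noise.

### 3.2. Geometric Entropy of One and Two Patterns

Under $\sigma$, an alignment has density $C_N(1-\phi^2)^{(N-3)/2}$ with $C_N\asymp1$. Its geometric entropy is $-I(\phi)$, where $I(\phi)=-\frac12\ln(1-\phi^2)$. For $0\le a<1$ and either kernel, Laplace's method gives
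$$v(a):=\sigma(\phi^1\ge a)\asymp e^{-NI(a)},\qquad \int_{\phi^1\ge a}e^{Ng(\phi^1)}d\sigma\asymp e^{N\max_{\phi\ge a}[g(\phi)-I(\phi)]}.\tag{5}$$
The first estimate is uniform on compact subsets of $[0,1)$. We denote the unique maximizer of $g-I$ by $\phi_T$. It is the thermal alignment in an isolated basin. We also use
$$m(t)=\frac{\sqrt{1+4t^2}-1}{2t},\qquad \Lambda(t)=\max_\phi[t\phi-I(\phi)]=t\,m(t)-I(m(t)),\qquad r=\sqrt{1-e^{-2\alpha}}.\tag{6}$$
Since $I(r)=\alpha$, the number $r$ is the alignment of a typical pattern with its nearest neighbor.

Now take two patterns with mutual alignment $q$, and let $\phi,a$ be their alignments with a uniform state. The Gram determinant of the three vectors is
$$G(\phi,a,q)=(1-\phi^2)(1-a^2)-(q-\phi a)^2 .$$
The projection $z$ of a uniform state onto a plane has density $\frac{N-2}{2\pi}(1-|z|^2)^{(N-4)/2}$. Hence, given $q$, the pair $(\phi,a)$ has density
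$$\frac{N-2}{2\pi}\,(1-q^2)^{-(N-3)/2}\,G_+^{(N-4)/2}.\tag{7}$$
For independent uniform patterns, the joint density of $(\phi,a,q)$ is therefore $\asymp G_+^{(N-4)/2}$.

A typical target has no neighbor with $q$ appreciably above $r$. Maximizing $\frac12\ln G_+$ over $q\le r$ gives the *two-pattern entropy*
$$S(\phi,a)=\tfrac12\ln\big[(1-\phi^2)(1-a^2)-(\phi a-r)_+^2\big]_+\;\le\;-I(\phi)-I(a),\tag{8}$$
for $\phi,a\in[0,1]$, with $\ln0=-\infty$. The maximum is attained at $q=\min(\phi a,r)$.

### 3.3. Crosstalk and a Uniform Noise Floor

The dynamics visits states that depend on the patterns, so the crosstalk must be controlled at all states simultaneously. Let $n(x,a)=\#\{\mu:\phi^\mu(x)\ge a\}$.

**Lemma 1.** *W.h.p., for all $x$ and $a$, we have $|n(x,a)-Mv(a)|\le N^{3/2}\max\{n(x,a),Mv(a)\}^{1/2}$. Consequently*
$$\tfrac12\big(Mv(a)-N^3\big)\le n(x,a)\le2Mv(a)+N^3.\tag{9}$$

*Proof.* Consider a class of sets with shatter function $\mathcal S$, and let $\sigma_M$ be the empirical measure of the patterns. The Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) state that
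$$\mathbb P\Big(\exists A:\ |\sigma_M(A)-\sigma(A)|>\eta\sqrt{\max\{\sigma_M(A),\sigma(A)\}}\Big)\le8\,\mathcal S(2M)\,e^{-M\eta^2/4}.$$
For half-spaces, $\mathcal S(2M)\le(2M+1)^{N+1}=e^{O(N^2)}$. Take $M\eta^2=N^3$. The arithmetic–geometric mean inequality then gives (9). ∎

We work on this event from now on. One consequence is that
$$n(x,r)\lesssim1\quad\text{for every }x.\tag{10}$$
Another is that equilibrium carries no trace of the target. By exchangeability and (9), for each $\delta>0$,
$$\mathbb E\,\pi(|\phi^1|\ge\delta)=\mathbb E\int\frac{n(x,\delta)+n(-x,\delta)}M\,d\pi(x)\longrightarrow0.\tag{11}$$

#### 3.3.1. LSE Noise Floor

Put $\alpha^*=I(m(\lambda))$ and
$$\Phi=\frac1\lambda\max_{0\le a\le r}[\alpha-I(a)+\lambda a]=\begin{cases}r,&\alpha\le\alpha^*,\\ (\alpha+\Lambda(\lambda))/\lambda,&\alpha\ge\alpha^*.\end{cases}\tag{12}$$
Then $\Phi\ge r$, and $\Phi$ increases strictly with $\alpha$. Lucibello & Mézard (2024) found this value for the noise at a fixed state. The next statement holds at every state.

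**Proposition 2.** *Let $w_0=e^{\beta N\Phi}$ and $w_\mu=e^{\beta N\phi^\mu}\mathbf 1\{\phi^\mu\ge\Phi\}$. Uniformly on $\mathbb S$,*
$$w_{\rm LSE}\asymp e^{\beta N\max\{\Phi,\;\max_\mu\phi^\mu\}}\asymp w_0+\sum_{\mu\ge1}w_\mu.\tag{13}$$

*Proof.* We estimate $\sum_\mu e^{\lambda N\phi^\mu}$. Divide $[0,r)$ into intervals of length at most $1/N$. By (9), the interval starting at $a$ contributes $\lesssim e^{N(\alpha-I(a)+\lambda a)}\le e^{\lambda N\Phi}$. Negative alignments contribute at most $M\lesssim e^{\lambda N\Phi}$. By (10), the remaining terms contribute $\lesssim\max_\mu e^{\lambda N\phi^\mu}$.

Conversely, let $a=\min\{r,m(\lambda)\}-C(\ln N)/N$, with $C$ so large that $Mv(a)\ge2N^3$. By (9), the sum is at least $\frac14Mv(a)e^{\lambda Na}\gtrsim e^{\lambda N\Phi}$. It is also at least its largest term. This proves the first comparison. The second follows from (10), since $\Phi\ge r$. ∎

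#### 3.3.2. LSR Noise Floor

If $\alpha<I(c)$, then $r<c$, and by (10) only polynomially many kernels are nonzero at any state. Above this load the landscape is flat.

**Proposition 3.** *If $\alpha>I(c)$, then $|\nabla V_{\rm LSR}|\lesssim e^{-N(\alpha-I(c))/4}$ almost everywhere on $\mathbb S$.*

*Proof.* Set $d=Mv(c)$, which is exponentially large. Since $p(x)=b\int_c^1n(x,a)\,da$, Lemma 1 gives $|p-\bar p|\lesssim\sqrt d$ uniformly, where $\bar p=bM\int_c^1v(a)\,da\asymp d$.

Let $p$ be differentiable at $x$, and let $e$ be a unit tangent vector along $\nabla p(x)$. Keeping only the kernels that are positive at $x$ gives
$$p(x\cos s+e\sin s)\ge p(x)+|\nabla p(x)|\sin s-b\,n(x,c)(1-\cos s).$$
Taking $s=d^{-1/4}$ yields $|\nabla p|\lesssim d^{3/4}$. Finally, $\nabla V=(\beta N/b)\nabla p/p$. ∎

## 4. Retrieval Transition

### 4.1. LSE Retrieval Transition

For LSE we have $\phi_T=m(\beta)=\frac12(\sqrt{T^2+4}-T)$. The inequality $\Phi<\phi_T$ is equivalent to $\alpha<\alpha_c^{\rm LSE}(T)$, where
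$$\alpha_c^{\rm LSE}(T)=\begin{cases}I(\phi_T),&T\ge1/\lambda,\\ \lambda\phi_T-\Lambda(\lambda),&T\le1/\lambda.\end{cases}\tag{14}$$
This is the spinodal predicted by Petrova et al. (2026b). Below it, the state can leave the basin by descending to the noise floor, or by crossing directly into another basin. The two costs are
$$\Delta_{\rm floor}=\Lambda(\beta)-\beta\Phi+I(\Phi),\qquad \Delta_{\rm hop}=\Lambda(\beta)-\alpha-\max_{\Phi\le\phi\le1}[\beta\phi+S(\phi,\phi)].\tag{15}$$
The first is positive because $\Phi\ne\phi_T$. By (8), for $\Phi\le\phi<1$,
$$\Lambda(\beta)-\alpha-\beta\phi-S(\phi,\phi)\ge[\Lambda(\beta)-\beta\phi+I(\phi)]+[I(\phi)-\alpha].\tag{16}$$
Both brackets are nonnegative, and they cannot vanish together because $r<\phi_T$. Hence $\Delta_{\rm hop}\in(0,\infty]$, and also $\Delta_{\rm hop}\ge I(\Phi)-\alpha$.

**Theorem 1 (LSE).**

**(a)** *Let $\alpha\ge\alpha_c^{\rm LSE}(T)$. There is a constant $C$ such that $t_{\rm mix}\le N^C$ w.h.p. From any initial state, $\phi^1(X_{t_N})\to0$ for deterministic times $t_N\ge N^C$.*

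**(b)** *Let $\alpha<\alpha_c^{\rm LSE}(T)$, and put $\Delta=\min\{\Delta_{\rm floor},\Delta_{\rm hop}\}$. Then*
$$\frac1N\ln t_{\rm mix}\longrightarrow\Delta .$$
*From a cue of any fixed strength $\phi_0>\Phi$, and for deterministic times $t_N$,*
$$\phi^1(X_{t_N})\longrightarrow\begin{cases}\phi_T,&\text{if }N^2\le t_N\le e^{N\theta}\text{ for some fixed }\theta<\Delta,\\ 0,&\text{if }t_N\ge e^{N\theta}\text{ for some fixed }\theta>\Delta.\end{cases}$$

The proof is in Appendix C.

The exponent has a closed form. Let $\rho=\sqrt{(1+r)/2}$, the alignment at the midpoint between the target and its nearest neighbor. Then $S(\phi,\phi)$ equals $-2I(\phi)$ for $\phi^2\le r$, and equals $-\alpha-I(\phi/\rho)$ for $r\le\phi^2<\rho^2$. This function is concave and $C^1$ on $[0,\rho)$.

The unconstrained maximizer in (15) is therefore $\phi_h=m(\beta/2)$ if $m(\beta/2)^2\le r$, and $\phi_h=\rho\,m(\rho\beta)$ otherwise. If $\phi_h\le\Phi$, then (16) at $\phi=\Phi$ gives $\Delta=\Delta_{\rm floor}$. If $\phi_h>\Phi$, then
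$$\Delta_{\rm hop}=\begin{cases}\Lambda(\beta)-2\Lambda(\beta/2)-\alpha,&m(\beta/2)^2\le r,\\ \Lambda(\beta)-\Lambda(\rho\beta),&m(\beta/2)^2\ge r.\end{cases}\tag{17}$$
In the first case exponentially many neighbors share the escape flux. In the second the nearest neighbors carry it. The three branches resemble the sphere-packing, straight-line and expurgated exponents of channel coding (Shannon, 1959; Gallager, 1965).

### 4.2. LSR Retrieval Transition

For LSR, $\phi_T$ is the root in $(c,1)$ of $(1+bT)\phi^2-(b-1)T\phi-1=0$. Define the retrieval set, on which only the target's kernel is active:
$$\mathcal R=\{x:\phi^1(x)>c,\ \ \phi^\mu(x)\le c\text{ for all }\mu\ge2\}.$$
With $g=g_{\rm LSR}$, put
$$\alpha_c^{\rm LSR}=I(c),\qquad \Gamma=g(\phi_T)-I(\phi_T)-\alpha-\max_{c\le\phi\le1}[g(\phi)+S(\phi,c)].\tag{18}$$

**Theorem 2 (LSR).** *Let $T>0$ be arbitrary.*

**(a)** *Let $\alpha>\alpha_c^{\rm LSR}$. Then $t_{\rm mix}=O(N)$ w.h.p. From any initial state, $\phi^1(X_t)-e^{-t}\phi^1(X_0)\to0$ for each fixed $t$.*

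**(b)** *Let $\alpha<\alpha_c^{\rm LSR}$. Start from a cue of any fixed strength $\phi_0>c$, and let $t_N$ be deterministic.*

- *If $\theta<\Gamma$, then w.h.p. $X_t\in\mathcal R$ for all $t\le e^{N\theta}$. Moreover $\phi^1(X_{t_N})\to\phi_T$ when $N^2\le t_N\le e^{N\theta}$.*
- *If $\theta>\Gamma$ and $t_N\ge e^{N\theta}$, then $\mathbb P(X_{t_N}\in\mathcal R)\to0$.*

The proof is in Appendix D.

By (8), $\Gamma\ge\alpha_c^{\rm LSR}-\alpha>0$. If $c\phi_T\le r$, then (8) is an equality at $(\phi_T,c)$, and
$$\Gamma=\alpha_c^{\rm LSR}-\alpha,$$
which does not depend on the temperature. Since $S(\phi,c)$ decreases in $\phi$, the exponent $\Gamma$ is finite exactly when $S(c,c)>-\infty$, that is, when $r>2c^2-1$.

### 4.3. Phase Diagrams and Comparison with Earlier Predictions

**LSE boundary.** The line of Petrova et al. (2026a) is $\frac12[\phi_T-TI(\phi_T)]^2$. For sharp kernels, $\lambda\ge1/T$, Theorem 1 gives retrieval up to the strictly larger load $I(\phi_T)$. At $T=1$ the two values are $0.071$ and $0.241$. Their ratio tends to $4$ as $T\to\infty$.

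**LSE lifetime.** The Kramers exponent of Petrova et al. (2026b) is $\Delta_{\rm floor}$. They notice the route through the midpoint, but conclude that escape is to the collective floor whenever $\alpha>\alpha^*$. Theorem 1 shows otherwise. If $\Phi<\rho$, then as $T\to0$,
$$T\Delta_{\rm hop}\to1-\rho,\qquad T\Delta_{\rm floor}\to1-\Phi,$$
so hopping dominates at low temperature. For $\lambda=1$ this happens at loads up to about $0.58$, while $\alpha^*\approx0.24$. The following values, at $\lambda=1$ and $\alpha=0.3$, show all three branches.

| $T$ | $\Delta_{\rm floor}$ | Exact exponent $\Delta$ | Cheapest exit |
|---|---|---|---|
| 0.50 | 0.043 | 0.043 | noise floor |
| 0.25 | 0.373 | 0.293 | exponentially many neighbors |
| 0.10 | 1.869 | 0.814 | nearest neighbors |

**LSE equilibrium.** Integrating (13) and using (5) also gives the free energy at all parameters:
$$-\frac TN\ln\int e^{-\beta H_{\rm LSE}}d\sigma\longrightarrow\begin{cases}1-\max\{\Phi,\;T(\alpha+\Lambda(\beta))\},&\alpha<\alpha_c^{\rm LSE}(T),\\ 1-\Phi,&\alpha\ge\alpha_c^{\rm LSE}(T).\end{cases}$$
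The term $T\alpha$ accounts for the choice of basin. It is absent when a single basin is compared with the floor.

**LSR.** The boundary is vertical, and its position agrees with the zero-temperature typical-pattern exponent of Balasubramanian & Shi (2026). For $b=3.41$, Petrova et al. (2026a) obtain a threshold at $\alpha=0.25$, followed by a critical curve ending at $0.5$. Theorem 2 replaces both by the line $\alpha\approx0.346$.

The retrieval state outlives every exponential time only when $b>2+\sqrt2$ and $\alpha\le I(2c^2-1)$. For $b=3.41$ there is no such load. At $\alpha=0.2$, for example, $\Gamma\approx0.146$ for every $T\ge2$.

## 5. Conclusion

For both kernels we have located the retrieval boundary of the thermal dynamics and found the exact lifetime exponent below it. The boundaries depend only on the entropy of one alignment. The lifetimes also involve the two-pattern entropy, because a basin can be left through its contacts with other basins.

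The results concern Langevin dynamics, a typical target and uniform patterns, and they leave subexponential factors undetermined. For LSR we have not treated the critical load itself. We have also not determined how long mixture states keep a partial alignment with the target after the retrieval state is lost.

## Impact Statement

This is a mathematical study of noise tolerance in associative memories. It uses no data and proposes no deployed system.

## Appendix A. Derivation of the Overlap Inequalities

For $f\in H^1(\mathbb S)$ write $D(f)=\int|\nabla f|^2w\,d\sigma$. The spectral gap of (4) is
$$\gamma=\inf_f\frac{D(f)}{NZ\operatorname{Var}_\pi f}.$$

We use the Bakry–Émery criterion. On a compact manifold with empty or convex boundary, a weight $u$ with $\mathrm{Ric}-\mathrm{Hess}\ln u\ge\kappa>0$ has Poincaré constant at most $1/\kappa$ (Bakry & Émery, 1985; Kolesnikov & Milman, 2017).

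Call a weight *admissible* if it is a positive constant, or if it has the form $u=e^{\psi(x\cdot e)}\mathbf 1_K$, where:

- $K$ has nonempty interior and is an intersection of finitely many caps, each no larger than a hemisphere;
- $x\cdot e\ge0$ on $K$;
- $\psi$ is concave, nondecreasing and $C^2$ on the values of $x\cdot e$ in the interior of $K$.

For $\phi=x\cdot e$ we have $-\mathrm{Hess}\,\psi(\phi)=-\psi''\,d\phi\otimes d\phi+\psi'\phi\,\mathrm{Id}\ge0$ on $K$, and $\mathrm{Ric}=N-2$. Exhausting the interior of $K$ by smooth convex sets, we obtain for every admissible $u$
$$\int(f-f_u)^2u\,d\sigma\le\frac1{N-2}\int|\nabla f|^2u\,d\sigma,\tag{19}$$
where $f_u$ is the $u$-weighted mean of $f$.

The first lemma is a version of the decomposition method of Madras & Randall (2002).

**Lemma A.1.** *Let $w_i$ be finitely many admissible weights with $w_i\lesssim w$ uniformly. Suppose that the number of nonzero $w_i$ is $\lesssim1$ at every point. If $f_i$ is the $w_i$-weighted mean of $f$, then*
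$$\sum_i\int(f-f_i)^2w_i\,d\sigma+\sum_{i,j}(f_i-f_j)^2\int\min(w_i,w_j)\,d\sigma\lesssim D(f).$$

*Proof.* The first sum is bounded using (19) and $\sum_iw_i\lesssim w$. The second reduces to the first, by summing and integrating
$$(f_i-f_j)^2\min(w_i,w_j)\le2(f-f_i)^2w_i\mathbf 1\{w_j>0\}+2(f-f_j)^2w_j\mathbf 1\{w_i>0\}.\qquad∎$$

Next we show that the graph of neighboring patterns expands. Sharp spectral estimates for such graphs are due to Liu et al. (2022). The weaker form needed here has a short proof.

**Lemma A.2.** *Fix $0<q<r$ and let $d=Mv(q)$. W.h.p., every vector $(f_\mu)\in\mathbb R^M$, with average $\bar f$, satisfies*
$$\mathcal E:=\sum_{\mu,\nu:\;\xi^\mu\cdot\xi^\nu\ge q}(f_\mu-f_\nu)^2\gtrsim d\sum_\mu(f_\mu-\bar f)^2.$$

*Proof.* Note that $d$ is exponentially large. Split the indices into two halves $J$ and $J'$, and condition on patterns in $J$ that satisfy Lemma 1. Put
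$$J_x=\{\mu\in J:\phi^\mu(x)\ge q\},\qquad\chi_\mu=\min\{1,N(\phi^\mu-q)_+\}.$$
Then $|J_x|\asymp\sum_J\chi_\mu(x)\asymp d$ uniformly in $x$. Let $z_x$ be the average of $f_\mu$ over $J_x$, and define
$$Q_x(f)=\sum_{J_x}(f_\mu-z_x)^2,\qquad\Psi=\frac{\sum_J\chi_\mu f_\mu}{\sum_J\chi_\mu}.$$

Jensen's inequality gives $(\Psi(x)-z_x)^2\lesssim Q_x/d$, and hence $\sum_{J_x}(f_\mu-\Psi(x))^2\lesssim Q_x$. Since $\nabla\Psi=\sum_J(f_\mu-\Psi)\nabla\chi_\mu/\sum_J\chi_\mu$, Cauchy–Schwarz gives $|\nabla\Psi|^2\lesssim Q_x/d$. Let $\bar\Psi=\int\Psi\,d\sigma$. Using (19) with $u=1$,
$$v(q)\sum_J(f_\mu-\bar\Psi)^2=\int\sum_{J_x}(f_\mu-\bar\Psi)^2d\sigma\lesssim\int Q_x\,d\sigma+d\int(\Psi-\bar\Psi)^2d\sigma\lesssim\int Q_x\,d\sigma.$$

Each $Q_x$ is the quadratic form of an orthogonal projection on $\mathbb R^J$ that annihilates constants. Restrict these forms to the orthogonal complement of the constants. There $\sum_{\nu\in J'}Q_{\xi^\nu}$ is a sum of independent matrices between $0$ and the identity, and its mean has least eigenvalue $\ell\gtrsim d$.

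For such a sum in dimension at most $M$, the matrix Chernoff bound says that the least eigenvalue is at least $\ell/2$, except with probability at most $Me^{-\ell/8}$ (Tropp, 2012, Theorem 1.1). Let $z$ be the average of $f_\mu$ over $J$. Then w.h.p., for all $f$,
$$\mathcal E\ge\sum_{\nu\in J'}Q_{\xi^\nu}(f)\gtrsim d\sum_J(f_\mu-z)^2.$$

For $\nu\in J'$ we have
$$d\,(f_\nu-z)^2\lesssim\sum_{\mu\in J_{\xi^\nu}}\big[(f_\nu-f_\mu)^2+(f_\mu-z)^2\big].$$
Sum this over $\nu$. Each $\mu$ occurs at most $n(\xi^\mu,q)\lesssim d$ times, so the total is $\lesssim\mathcal E$. Thus $d\sum_\mu(f_\mu-z)^2\lesssim\mathcal E$, and replacing $z$ by $\bar f$ only decreases the left side. ∎

**Lemma A.3.** *Let $F(\phi,a)$, which may depend on $N$, be a nonnegative mixture of functions $\mathbf 1\{\phi\ge s\}\mathbf 1\{a\ge s'\}$. Put $k_{\mu\nu}=\int F(\phi^\mu,\phi^\nu)\,d\sigma$. Fix $\delta>0$ and $\phi,a\in(0,1)$ with $S(\phi,a)>-\infty$. W.h.p., for all $(f_\mu)$,*
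$$\sum_{\mu,\nu}k_{\mu\nu}(f_\mu-f_\nu)^2\ge F(\phi,a)\,e^{N(\alpha+S(\phi,a)-\delta)}\sum_\mu(f_\mu-\bar f)^2.$$

*Proof.* By rotational invariance, $k_{\mu\nu}=k(\xi^\mu\cdot\xi^\nu)$ for a function $k$. This function is nondecreasing. To see this, let $y\cdot y'\ge y\cdot y''$, and let $C',C''$ be equal caps centered at $y',y''$. The reflection exchanging $y'$ and $y''$ maps $C''\setminus C'$ onto $C'\setminus C''$ without decreasing $x\cdot y$. So any cap centered at $y$ meets $C'$ in at least as much measure as it meets $C''$.

Choose $q\in(0,r)$ with $\frac12\ln G(\phi,a,q)>S(\phi,a)-\delta/2$. Integrate (7) over $[\phi,\phi+1/N]\times[a,a+1/N]$. Since $F$ is nondecreasing in each argument, this gives $v(q)k(q)\gtrsim F(\phi,a)\,G(\phi,a,q)^{N/2}$. Now apply Lemma A.2. ∎

The matching upper bound on the contacts of one basin is a first-moment estimate.

**Lemma A.4.** *Let compact sets $K_\delta\subset[0,1]^2$ decrease to $K_0$ as $\delta\downarrow0$. For either kernel, let $\kappa$ be a real number with $\kappa>\alpha+\max_{K_0}[g(\phi)+S(\phi,a)]$. For each sufficiently small $\delta>0$, w.h.p.,*
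$$\sum_{\mu\ge2}\int_{(\phi^1,\phi^\mu)\in K_\delta}e^{Ng(\phi^1)}d\sigma\le e^{N\kappa}.$$

*Proof.* Since $Mv(r+\delta)\to0$, w.h.p. every $\mu\ge2$ has $\xi^1\cdot\xi^\mu\le r+\delta$. By the joint density following (7), the sum restricted to such $\mu$ has expectation $\lesssim MB_\delta^{N-4}$, where
$$B_\delta=\max\big\{e^{g(\phi)}G(\phi,a,q)_+^{1/2}:(\phi,a)\in K_\delta,\ -1\le q\le r+\delta\big\}.$$
The maximized function is continuous, so $B_\delta\downarrow B_0<e^{\kappa-\alpha}$ by compactness. Markov's inequality finishes the proof. ∎

## Appendix B. Derivation of the Dynamical Estimates

In this appendix $V$ is any Lipschitz potential. For a fixed unit vector $y$, Itô's formula gives
$$d(y\cdot X)=\Big[\frac{y\cdot\nabla V}N-\Big(1-\frac1N\Big)y\cdot X\Big]dt+d\mathcal M,\qquad d\langle\mathcal M\rangle=\frac2N\big(1-(y\cdot X)^2\big)dt,\tag{20}$$
where $\mathcal M$ is a martingale.

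Suppose that $|\nabla V-\nabla V'|\le\ell$ on an open set $U$. Start the two diffusions at the same point, and stop them at time $t$ or on leaving $U$. By Girsanov's theorem their relative entropy is at most $t\ell^2/(4N)$. Pinsker's inequality then bounds the total variation distance between the stopped path laws by
$$\ell\sqrt{t/N}.\tag{21}$$

Call $V$ *regular* if $|\nabla V|\le CN$ for a fixed $C$. Call the multiples of $N^{-2}$ *grid times*. For regular $V$ and fixed $\eta>0$, apply the exponential martingale inequality to (20) with $y=X_0$. For large $N$, uniformly in $X_0$,
$$\mathbb P\Big(\sup_{s\le N^{-2}}|X_s-X_0|>\eta\Big)\le e^{-N^2}.\tag{22}$$

**Lemma B.1.** *If $V$ is regular, then $\sup_x\|P_{1+t}(x,\cdot)-\pi\|_{\rm TV}\le e^{O(N)-\gamma t}$.*

*Proof.* For $V=0$, the expansion in spherical harmonics bounds the transition density at time $1$ by
$$\sum_{j\ge0}\binom{N+j-1}je^{-j(j+N-2)/N}\le(1-e^{-1/2})^{-N}.$$
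The Girsanov density for $V$ on $[0,1]$ has second moment $e^{O(N)}$, and the oscillation of $V$ is $O(N)$. Cauchy–Schwarz therefore gives $|P_1f(x)|\le e^{O(N)}\|f\|_{L^2(\pi)}$. Apply this to $f=P_t\mathbf 1_A-\pi(A)$, whose norm is at most $e^{-\gamma t}$. ∎

**Lemma B.2.** *Let $V$ be regular, let $h$ be $2$-Lipschitz for the Euclidean distance, and fix $\delta>0$. If $X_0$ has $\sigma$-density at most $e^V/z$, then so does every $X_t$. Moreover, for large $N$,*
$$\mathbb P\Big(h(X_0)>0,\ \min_{s\le t}h(X_s)\le0\Big)\le(N^2t+1)\Big(\frac1z\int_{0<h\le\delta}e^Vd\sigma+e^{-N^2}\Big).$$

*Proof.* The density bound persists because $e^V\sigma$ is invariant. Consider the last grid time before $h$ first vanishes. Either $0<h\le\delta$ at that time, or the process moves by more than $\delta/2$ within the next grid interval. Sum over grid times and use (22). ∎

**Lemma B.3.** *Let $\psi\in C^2[0,1]$ be concave with $\psi'>0$, and let $\phi_\psi$ maximize $\psi-I$. Let $Y$ be the diffusion with potential $V_\psi=N\psi(\max\{\phi^1,0\})$ and invariant law $\pi_\psi$, started from a cue of strength $\phi_0$. Fix $0<a<\min\{\phi_0,\phi_\psi\}$ and $r<a'<1$. Then, given $\xi^1$ and the cue, the law of $Y_{N^2}$ is within $o(1)$ of $\pi_\psi$ in total variation. Also, w.h.p. $Y$ stays until time $N^2$ in*
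$$U(a,a')=\Big\{\phi^1>a,\ \max_{\mu\ge2}\phi^\mu<a'\Big\}.$$

*Proof.* Normalize $\psi(0)=0$. The weights $u_0=1$ and $u_1=e^{V_\psi}\mathbf 1\{\phi^1\ge0\}$ are admissible, and $\max(u_0,u_1)=e^{V_\psi}$. Let $f_0,f_1$ be the corresponding means of $f$, and put $E=(N-2)^{-1}\int|\nabla f|^2e^{V_\psi}d\sigma$.

Integrate $(f_0-f_1)^2\le2(f-f_0)^2+2(f-f_1)^2u_1$ over the hemisphere $\phi^1\ge0$. By (19), this gives $(f_0-f_1)^2\le8E$. Hence $\int(f-f_1)^2(u_0+u_1)\,d\sigma\le10E$. The gap is thus at least $(N-2)/(10N)$, and Lemma B.1 proves the first claim.

Choose $a<a_1<\min\{\phi_0,\phi_\psi\}$. On $[a,a_1]$ the drift of $\phi^1(Y)$ is at least $\psi'(\phi)(1-\phi^2)-\phi\ge\kappa$, for some fixed $\kappa>0$. By (20), $e^{-\kappa N\phi^1(Y)}$ is a supermartingale there. Starting in the upper half of this interval, the probability of reaching $a$ before $a_1$ is therefore at most $e^{-\kappa N(a_1-a)/2}$.

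By (22), w.h.p. any passage from $a_1$ down to $a$ before time $N^2$ includes a grid time in that upper half. A union bound over the $N^4+1$ grid times shows that $\phi^1(Y)>a$ throughout, w.h.p.

Finally, $Y$ is independent of $\xi^2,\dots,\xi^M$. At each grid time, some other alignment exceeds $(r+a')/2$ with probability at most $Mv((r+a')/2)$, which is exponentially small. The bound (22) covers the intermediate times. ∎

By Laplace's method, $\phi^1$ concentrates at $\phi_\psi$ under $\pi_\psi$.

## Appendix C. Derivation of the LSE Transition and Lifetime

We prove Theorem 1. The potential is regular, since $\nabla V$ is $\beta N$ times a softmax average of the vectors $\nabla\phi^\mu$.

**Step 1: the spectral gap.** If $\Phi\ge1$, then $w\asymp w_0$, and (19) gives $\gamma\gtrsim1$. Assume now that $\Phi<1$.

The weights $w_0,\dots,w_M$ of Proposition 2 satisfy the hypotheses of Lemma A.1. Let $f_0,\dots,f_M$ be the corresponding means of $f$. Put $Z_0=e^{\beta N\Phi}$ and $Z_1=\int w_1d\sigma$, which is also the mass of each $w_\mu$ with $\mu\ge1$. Let $k_{\mu\nu}=\int\min(w_\mu,w_\nu)\,d\sigma$. Since $\int\min(w_0,w_\mu)\,d\sigma=Z_0v(\Phi)$, Lemma A.1 gives
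$$Z_0v(\Phi)\sum_{\mu\ge1}(f_\mu-f_0)^2+\sum_{\mu,\nu\ge1}k_{\mu\nu}(f_\mu-f_\nu)^2\lesssim D(f).\tag{23}$$
Together with (13), it also gives, for every constant $z$,
$$Z\operatorname{Var}_\pi f\le\int(f-z)^2w\,d\sigma\lesssim D(f)+Z_0(f_0-z)^2+Z_1\sum_{\mu\ge1}(f_\mu-z)^2.\tag{24}$$

First take $z=f_0$. Then $\gamma^{-1}\lesssim Z_1/(Z_0v(\Phi))$. By (5), this ratio is $\asymp1$ if $\phi_T\le\Phi$. Lemma B.1 and (11) now prove part (a).

From here on let $\Phi<\phi_T$. Then $Z_1\asymp e^{N\Lambda(\beta)}$, so the same bound reads $\gamma^{-1}\lesssim e^{N\Delta_{\rm floor}}$.

If $\Delta_{\rm hop}<\infty$, take instead $z=\bar f$, the average of $f_1,\dots,f_M$. Apply Lemma A.3 to
$$F(\phi,a)=e^{\beta N\min(\phi,a)}\mathbf 1\{\min(\phi,a)\ge\Phi\},$$
with $\phi=a$ equal to the maximizer in (15). Combined with (23), it gives for any $\delta>0$, w.h.p.,
$$Z_1\sum_{\mu\ge1}(f_\mu-\bar f)^2\lesssim e^{N(\Delta_{\rm hop}+\delta)}D(f).$$
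For the remaining term of (24), Jensen's inequality, (23) and (16) give
$$Z_0(f_0-\bar f)^2\le\frac{Z_0}M\sum_{\mu\ge1}(f_\mu-f_0)^2\lesssim e^{N(I(\Phi)-\alpha)}D(f)\le e^{N\Delta_{\rm hop}}D(f).$$
Hence $\gamma^{-1}\lesssim e^{N(\Delta+\delta)}$ w.h.p. Lemma B.1 gives the upper bound on $t_{\rm mix}$. With (11), it also gives $\phi^1(X_{t_N})\to0$ when $\theta>\Delta$.

**Step 2: relaxation inside the basin.** Choose $\Phi<a'<a<\min\{\phi_0,\phi_T\}$, and take $\psi(\phi)=\beta\phi$ in Lemma B.3. On $U(a,a')$, the upper bound in the proof of Proposition 2 gives $\sum_{\mu\ge2}e^{\lambda N\phi^\mu}\lesssim e^{\lambda Na'}$. Thus $|\nabla V-\nabla V_\psi|\lesssim e^{-\lambda N(a-a')}$ on this set.

By (21), both conclusions of Lemma B.3 transfer from $Y$ to $X$. Moreover $\pi_\psi$ is within $o(1)$ of $\pi_1=w_1\sigma/Z_1$, because $\phi_T>\Phi$. Given the patterns, we may therefore replace the law of $X_{N^2}$ by $\pi_1$, with a total variation error tending to zero in probability. Also $X_{N^2}\in U(a,a')$ w.h.p.

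**Step 3: retention.** Fix $\theta<\theta'<\Delta$, and set
$$h=\phi^1-\max\Big\{\Phi,\ \max_{\mu\ge2}\phi^\mu\Big\}.$$
This function is positive on $U(a,a')$. By (13), $w\asymp w_1$ wherever $h>0$. A point of the layer $\{0<h\le\delta\}$ satisfies one of two conditions:

- $\Phi<\phi^1\le\Phi+\delta$;
- for some $\mu\ge2$, the pair $(\phi^1,\phi^\mu)$ lies in $K_\delta=\{(\phi,\phi')\in[\Phi,1]^2:0\le\phi-\phi'\le\delta\}$.

The first part of the layer has weight $\lesssim e^{N(\beta\Phi+\beta\delta-I(\Phi))}$. Lemma A.4 bounds the second. By (15), for small $\delta$, w.h.p.,
$$\int_{0<h\le\delta}w\,d\sigma\le Z_1e^{-N\theta'}.$$
Since $w_1\le w$, Lemma B.2 applies with $z=Z_1$. It shows that w.h.p. $h(X_t)>0$ for all $N^2\le t\le e^{N\theta}$.

For a deterministic $t_N$ in this range and any $\eta>0$, the density bound in Lemma B.2 gives
$$\mathbb P\big(|\phi^1(X_{t_N})-\phi_T|>\eta\big)\le o(1)+N^C\pi_1\big(|\phi^1-\phi_T|>\eta\big)\longrightarrow0,$$
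because the last probability is exponentially small. Comparing this with (11) at $t_N=e^{N\theta}$, for $0<\theta<\Delta$, shows that $t_{\rm mix}\ge e^{N\theta}$ w.h.p. ∎

## Appendix D. Derivation of the LSR Transition and Lifetime

We prove Theorem 2.

**Step 1: above the threshold.** By Proposition 3, both the gradient and the oscillation of $V$ tend to zero. Then (19) with $u=1$ gives $\gamma\ge1/2$ for large $N$, and Lemma B.1 gives $t_{\rm mix}=O(N)$. In (20) with $y=\xi^1$, the drift is $-\phi^1+o(1)$ and the martingale tends to zero on bounded time intervals. This proves (a).

For (b) we have $r<c$. Put $w_\mu=p_\mu^{\beta N/b}$, $Z_1=\int w_1d\sigma$ and $\pi_1=w_1\sigma/Z_1$. By (5), $Z_1\asymp e^{N[g(\phi_T)-I(\phi_T)]}$.

**Step 2: retention.** Fix real numbers $\theta<\theta'<\Gamma$, and let $c<a<\min\{\phi_0,\phi_T\}$. Let $\psi$ equal $g$ on $[a,1]$, and equal the second-order Taylor polynomial of $g$ at $a$ on $[0,a]$. Lemma B.3 applies with $\phi_\psi=\phi_T$ and $a'=c$.

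For large $N$ we have $\epsilon_N<b(a-c)$, so $V=V_\psi$ on $U(a,c)\subset\mathcal R$. By (21), $X$ and $Y$ have the same law until they leave this set. The set equals $\{h>0\}$, where
$$h=\min\Big\{\phi^1-a,\ c-\max_{\mu\ge2}\phi^\mu\Big\}.$$

On the layer $\{0<h\le\delta\}$ we have $e^{V_\psi}=w_1$. The part of the layer where $\phi^1\le a+\delta$ has weight at most $[b(a+\delta-c)]^{\beta N/b}$. This is below $Z_1e^{-N\theta'}$ if $a-c$ and $\delta$ are small enough.

On the rest of the layer, $(\phi^1,\phi^\mu)\in K_\delta=[c,1]\times[c-\delta,c]$ for some $\mu\ge2$. By Lemma A.4 and (18), for small $\delta$ this part also has weight at most $Z_1e^{-N\theta'}$, w.h.p.

Apply Lemma B.3 up to time $N^2$. After that, apply Lemma B.2 to $Y$, with initial law $\pi_\psi$ and $z=\int e^{V_\psi}d\sigma\asymp Z_1$. It follows that $Y$, and hence $X$, stays in $U(a,c)$ until time $e^{N\theta}$ w.h.p. Since $\pi_\psi$ is invariant for $Y$ and concentrates at $\phi_T$, the first statement of (b) follows.

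The measures $\pi_\psi$ and $\pi_1$ are proportional on $\{\phi^1>a\}$, and both give this set mass $1-o(1)$. So, given the patterns, the total variation distance between the law of $X_{N^2}$ and $\pi_1$ tends to zero in probability.

**Step 3: loss of the retrieval state.** Let $\Gamma<\theta<\infty$. For each pair $\mu\ne\nu$ whose supports overlap in positive measure, define
$$w_{\mu\nu}=(p_\mu+p_\nu)^{\beta N/b}\,\mathbf 1\{\phi^\mu\ge c,\ \phi^\nu\ge c\}.$$
On its support, $\ln w_{\mu\nu}$ is a concave increasing function of $x\cdot(\xi^\mu+\xi^\nu)\ge0$. Thus the weights $w_\mu$ and $w_{\mu\nu}$ are all admissible, and all are at most $w$. By (10), only polynomially many are nonzero at any point, so Lemma A.1 applies to this family.

The relevant overlaps are
$$k_{\mu\nu}=\int\min(w_\mu,w_{\mu\nu})\,d\sigma=\int w_\mu\mathbf 1\{\phi^\nu\ge c\}\,d\sigma=k_{\nu\mu}.$$
Let $f_\mu$ and $f_{\mu\nu}$ be the weighted means of $f$. Since $(f_\mu-f_\nu)^2\le2(f_\mu-f_{\mu\nu})^2+2(f_\nu-f_{\mu\nu})^2$, Lemma A.1 gives $\sum_{\mu,\nu}k_{\mu\nu}(f_\mu-f_\nu)^2\lesssim D(f)$.

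Apply Lemma A.3 to $F(\phi,\phi')=e^{Ng(\phi)}\mathbf 1\{\phi'\ge c\}$, with $\phi'=c$ and $\phi$ the maximizer in (18). For $\Gamma<\theta''<\theta$ we obtain, w.h.p. and for all $f$,
$$Z_1(f_1-\bar f)^2\le Z_1\sum_\mu(f_\mu-\bar f)^2\le e^{N\theta''}D(f).\tag{25}$$

Take $f=P_s\mathbf 1_{\mathcal R}$ with $s=t_N-N^2$. Then $f_1$ is the probability of being in $\mathcal R$ at time $s$, starting from $\pi_1$. Since $\epsilon_N\to0$, for large $N$,
$$\int_{\mathcal R}w\,d\sigma\le Z_1+\epsilon_N^{\beta N/b}\le2Z_1.$$
The spectral theorem gives $D(f)\le\frac N{2s}\int_{\mathcal R}w\,d\sigma\le NZ_1/s$. Also $\sum_\mu w_\mu\le w$ once $\beta N\ge b$. By invariance of $w\sigma$,
$$\bar f\le\frac1{MZ_1}\int fw\,d\sigma=\frac1{MZ_1}\int_{\mathcal R}w\,d\sigma\le\frac2M.$$
Substituting into (25),
$$f_1\le\frac2M+\Big(\frac{Ne^{N\theta''}}s\Big)^{1/2}\longrightarrow0.$$
By the last observation of Step 2, $\mathbb P(X_{t_N}\in\mathcal R)\to0$. ∎
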